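# Logarithmically Small Studies Generically Suffice for Modular Discrete Causal Theories

Claude

*Autonomous unpublished manuscript*

## Abstract

Can many small studies reveal as much as one study of all the variables? Mayo-Wilson [2019] showed that, in general, they cannot if only conditional independences are used, even with experiments. He asked whether distributional assumptions about discrete variables would help. I give an answer that depends only on the number of parameters.

Consider causally sufficient, acyclic theories of binary variables in which each mechanism has its own parameters, and every conditional probability is a positive, non-constant, analytic function of them. If the true theory has $d$ parameters, the exact distributions of $\lfloor\log_2 d\rfloor+2$ variables at a time generically determine the joint distribution. This holds against any rival theory of the same kind, whatever its graph and its number of parameters. "Generically" means that a set of measure zero is excluded from each theory. The added constant $2$ cannot be replaced by $0$. For variables with at most $q$ values, $O(q\log(qd))$ variables suffice.

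Experiments of size $\lfloor\log_2 d\rfloor+2$ also generically determine the effect of every joint intervention on each single variable, in analytic theories of finite-valued variables with latent confounders and feedback. That result assumes that variables are occasionally set by independent background causes, whose rates are among the $d$ free parameters.

## Introduction

An epidemiologist who studies asthma may suspect a hundred factors, and no single study will record them all. One survey covers housing, smoking and wheezing. Another covers traffic, housing and infections. She hopes that enough such fragments will tell her what a survey of all hundred factors would have told her. How large must the fragments be?

Mayo-Wilson [2011, 2014] calls the possible failure of her hope *the problem of piecemeal induction*. Mayo-Wilson [2019] proves that experiments do not remove it: some edges cannot be detected by conditional independence tests unless every variable is included in one study. He also points out that pairs of variables suffice for linear Gaussian models. He leaves open what can be learned about noisy-or models and, more generally, whether distributional assumptions about discrete models make piecemeal inquiry feasible.

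One might expect each functional form to require its own analysis. I show that a single bound covers a very wide class of them. After stating the assumptions in section one, I prove in section two that the required study size is at most *logarithmic in the number of parameters of the true theory* (Theorem 1). The theorem concerns causally sufficient, acyclic, analytic theories of discrete variables whose mechanisms vary independently, and it holds outside sets of measure zero. It needs no knowledge of the causal order and no bound on the number of causes of a variable or on the order of their interactions. Manipulating one further variable identifies the mechanisms themselves (Theorem 2). For binary variables the bound is optimal to within one variable (Theorem 3). In section three, I obtain the same bound for experiments on confounded and cyclic systems that have independent background causes (Theorem 4). All results concern exact distributions, and the proofs are in the appendix.

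These results relate to earlier work as follows. There are algorithms that combine independence facts from overlapping studies [Triantafillou and Tsamardinos, 2015]. There are also descriptions of what remains undetermined by limited marginals [Budroni et al., 2016], small conditioning sets [Kocaoglu, 2023] and small interventions [Mazaheri et al., 2026]. The positive results known to me assume a sparse graph [Wocjan et al., 2002] or a particular form: linear [Hyttinen et al., 2012, Huang et al., 2020], additive [Suzuki et al., 2026], or two-layer noisy-or [Halpern and Sontag, 2013]. Allman et al. [2009] obtain a logarithmic bound for latent class models. Sontag [2002] bounds the *number* of experiments needed for an arbitrary analytic model, but not their size. I know of no earlier bound on study size for general parametric mechanisms.

The proofs borrow two ideas. One is *rank concentration*, from polynomial identity testing [Agrawal et al., 2013, Forbes et al., 2014, 2018]. Lemma 4 is a known form of it. Lemma 2 extends it to dependent variables and to spaces of functions that move with the parameters. The other idea, that one further differentiation can turn local identifiability into global identifiability, appears in work on differential equations [Hong et al., 2020]. Observational studies do not supply the relevant derivatives, and the main new step is an induction along the causal order that does without them.

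## 1 Preliminaries

### 1.1 Modular Theories

Let $V=\{1,\dots,n\}$ index variables $X_v$ with finite ranges $\mathcal X_v$, where $2\le|\mathcal X_v|\le q$. A **modular theory** $T$ consists of a directed acyclic graph on $V$ and, for each $v$, a **mechanism** $f_v(b\mid x_{\mathrm{pa}(v)};\theta_v)$. The mechanism gives the probability that $X_v=b$ when the parents of $v$ have the values $x_{\mathrm{pa}(v)}$. Three conditions are required.

**Analyticity.** The parameter $\theta_v$ ranges over a nonempty, connected, open subset $\Theta_v$ of a Euclidean space. Each $f_v(b\mid x_{\mathrm{pa}(v)};\cdot)$ is positive and real analytic.

**Modularity.** The mechanisms vary independently: the parameter space of $T$ is $\Theta=\prod_v\Theta_v$.

**Flexibility.** For each $v$ and each $x_{\mathrm{pa}(v)}$, the functions $f_v(b\mid x_{\mathrm{pa}(v)};\cdot)$, for $b\in\mathcal X_v$, are linearly independent.

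For a binary variable, Flexibility says only that no conditional probability is fixed in advance by the theory.

Each $\theta\in\Theta$ specifies a **model**, whose joint distribution is
$$P_\theta(x)=\prod_v f_v(x_v\mid x_{\mathrm{pa}(v)};\theta_v).$$
Thus the variables are assumed to be causally sufficient, as in Mayo-Wilson's work. The **dimension** of $T$ is the largest rank of the Jacobian of $\theta\mapsto P_\theta$. It is at least one and at most the number of parameters.

Noisy-or, logistic and probit networks with free baseline rates are modular theories. So are networks of unrestricted tables, of regressions with intercepts and any chosen interaction terms, and of neural networks with analytic activations and free output biases. Different variables may have mechanisms of different kinds.

### 1.2 Studies, Experiments and Coincidences

A **study** is a set $U\subseteq V$ of variables measured together. Two models **agree** on $U$ if they assign $X_U$ the same distribution. In an **experiment**, some variables are also set to chosen values, which removes their mechanisms. Two models agree on an experiment if they give the measured variables the same distribution for every such choice. As in [Mayo-Wilson, 2019], manipulated variables count toward the **size** of an experiment.

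Let $T$ and $T'$ be theories of the same variables, possibly the same theory. A collection $\mathscr U$ of studies is **generically sufficient** for $T$ and $T'$ if there are Lebesgue null sets $N\subseteq\Theta$ and $N'\subseteq\Theta'$ with the following property:

> If $\theta\notin N$ and $\theta'\notin N'$ agree on every study in $\mathscr U$, then $P_\theta=P'_{\theta'}$.

One null set is removed from each theory, and the implication must then hold for *every* remaining pair of models. The faithfulness condition works in the same way. In standard parametrizations it excludes a null set of coincidences, both as candidates for the truth and as rivals to it [Meek, 1995, Boeken et al., 2024].

## 2 Piecemeal Inference for Modular Theories

### 2.1 An Example

Suppose $X_1,\dots,X_m$ are independent binary risk factors with rates $c_1,\dots,c_m$, and a disease $Y$ occurs with probability $g(x)$. Define
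$$\pi_c(x)=\prod_{i=1}^m(x_i-c_i).$$
Adding a small multiple of $\pi_c$ to $g$ changes the mechanism of the disease. Yet no study or experiment that leaves out a risk factor can detect the change, because averaging over that factor turns $\pi_c$ into zero.

Notice that the invisible change must be tailored to the rates $c$. A modular theory has to specify the possible mechanisms of $Y$ without reference to those rates. Suppose it confines $g$ to a linear space. If that space contains $\pi_c$ for a set of rates of positive measure, then it contains all functions of $x$, and so it has dimension $2^m$. In this example, hiding robustly from studies of $m$ variables costs exponentially many parameters.

The example has independent causes, a linear space of mechanisms and a known causal order. The main theorem shows that none of these features matters.

### 2.2 How Large Must Studies Be?

Define
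$$K_2(d)=\lfloor\log_2 d\rfloor+2,\qquad K_q(d)=\lfloor q\ln(qd+q+1)\rfloor+1\quad(q\ge3).$$

**Theorem 1** *Let $T$ be a modular theory of dimension $d$, and let $T'$ be any modular theory of the same $n$ variables. Then some collection of at most $n(d+1)$ studies, each of size at most $K_q(d)$, is generically sufficient for $T$ and $T'$. In particular, the collection of all studies of size at most $K_q(d)$ is generically sufficient.*

Only the dimension of $T$ appears in the bound. The rival may reverse the causal order, use other functional forms, or have exponentially many parameters.

A researcher need not know which theory is true. Suppose she entertains countably many modular theories. A countable union of null sets is null, so one exceptional set in each theory serves for all comparisons. If the true model is unexceptional and its theory has dimension $d$, then every unexceptional model that fits the studies of size at most $K_q(d)$ has the true joint distribution. She can therefore learn whatever one large observational study would teach her. This includes all conditional independences and, if faithfulness is assumed, the skeleton and unshielded colliders of the graph.

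For example, a noisy-or or logistic network on any graph has at most $n(n+1)/2$ parameters. So $2\log_2n+2$ variables at a time generically suffice. For a thousand variables, the theorem gives studies of size twenty. By contrast, independence tests may require all $n$ variables, even for graphs with fewer than $2n$ edges [Mayo-Wilson, 2019, Lemma 2].

Why is Theorem 1 true? The first step generalizes the example: an infinitesimal change in a low-dimensional theory is generically visible in some small study, even after conditioning on other variables. This does not yet exclude a distant rival with a different graph. However, a rival that matches the truth without coincidence must be able to keep matching it as the true parameters move. Now move the first mechanism in the true causal order. The distribution of the other variables given the first does not change, and the first step forces the same to hold in the rival. It follows that the first variable can be added to every study without destroying agreement. The argument then repeats for the second variable, and so on, until the studies contain all the variables.

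Even a joint distribution may leave the direction of causation open. Small experiments settle it.

**Theorem 2** *Let $T$ and $T'$ be as in Theorem 1. Outside a null set in each theory, two models have the same mechanisms if they agree on all experiments of size at most $K_q(d)+1$ in which at most one variable is manipulated.*

Here each mechanism is compared as a function of all the other variables. So the two models have the same direct causes and respond identically to every intervention.

Particular theories may need smaller studies. As a general bound for binary variables, however, Theorem 1 can be improved by at most one variable.

**Theorem 3** *For every $m\ge1$, there is a modular theory $T$ of binary variables, of dimension $d=2^m+m$, with the following property. Outside any null set, $T$ contains two models that have different joint distributions but agree on all studies and experiments of size at most $\lfloor\log_2d\rfloor$.*

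### 2.3 The Role of the Assumptions

The following four examples have at most $3n$ parameters, and in each of them all $n$ variables must be measured together. The first three use the notation of section 2.1.

*Flexibility cannot be dropped.* Fix every $c_i=1/2$, and let $g=1/2+\epsilon\pi_c$ with $|\epsilon|<1/2$. The only parameter is $\epsilon$, and no study of a proper subset reveals it.

*Modularity cannot be dropped.* Let the rates $c_i$ be free, and again let $g=1/2+\epsilon\pi_c$. No conditional probability is constant, but the mechanism of $Y$ shares parameters with the others. Again $\epsilon$ is invisible.

*Coincidences must be excluded from the rival.* Let $T$ say that $g$ is a constant $b$. Let $T'$ say that $g=b+\epsilon\pi_s$, where $s\in(0,1)^m$ is a separate parameter and $|\epsilon|<\min(b,1-b)$. Both theories are modular. Every model of $T$ is matched on all proper subsets by models of $T'$ with $\epsilon\ne0$, which lie in the null set where $s=c$.

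*Causal sufficiency cannot be dropped.* Let $n\geq 2$ be a power of two. Let a latent $H\in\{1,\dots,n\}$ have an arbitrary positive distribution $\rho$; it can be coded by binary variables with unrestricted mechanisms. Given $H=h$, let the observed binary variables be independent, with rate $\gamma_ih/n$ for $i<n$ and rate $g(h)$ for $i=n$. All $\gamma_i$ and $g(h)$ range over $(0,1)$. Now add
$$\epsilon(-1)^h\binom{n-1}{h-1}\Big/\rho(h)$$
to $g(h)$. An $(n-1)$th finite difference annihilates polynomials of degree at most $n-2$, but not those of degree $n-1$. So the observed joint distribution changes, and none of its proper marginals does.

## 3 Experiments with Confounding and Feedback

The last example shows that latent variables can defeat small observational studies. I now show that small experiments determine the effects of large interventions in a much wider class of systems.

An **intervention** is a list $a\in\prod_v(\mathcal X_v\cup\{*\})$, in which $a_v=*$ means that $X_v$ is left alone. Fix $\ell\ge1$. A **response table** $R$ assigns to each intervention $a$ the list $R(a)$ of resulting distributions of all sets of at most $\ell$ variables. Manipulated variables take their assigned values. A **response theory** is an analytic family of tables $R_\omega$, with $\omega$ in a nonempty, connected, open subset of $\mathbb R^p$. The tables may arise from latent confounders, from feedback, or from mechanisms that share parameters.

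In place of Modularity and Flexibility, I assume the following.

**Background Causes.** Each variable $X_v$ that the experimenter leaves alone is set to the value $b$ by an outside cause with probability $t_{vb}$. This happens independently across variables and independently of the rest of the system. The rates are unknown parameters, subject only to $t_{vb}>0$ and $\sum_bt_{vb}<1$.

The rates may be arbitrarily small, and the outside causes are not observed. They resemble the error terms of a noisy-or model, which switch a variable on regardless of its parents.

Write $R_{\omega,t}$ for the table obtained by averaging over the background causes. The **dimension** of the theory is the largest rank of the Jacobian of $(\omega,t)\mapsto R_{\omega,t}$. It lies between $1$ and $p+qn$.

**Theorem 4** *Consider two response theories of the same variables, both with Background Causes, the first of dimension $d$. Outside a null set of parameters in each theory, the following holds. If $R_{\omega,t}(a)=R'_{\omega',t'}(a)$ whenever $a$ manipulates at most $\lfloor\log_2d\rfloor+1$ variables, then $R_{\omega,t}(a)=R'_{\omega',t'}(a)$ for every intervention $a$.*

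Take $\ell=1$. Then experiments of size $\lfloor\log_2d\rfloor+2$ generically determine how each variable responds when all the others are set. They therefore determine its direct causes, namely the variables whose settings can change that response. The bound has no dependence on $q$ other than through $d$. The example of Theorem 3 shows that it too can be improved by at most one variable.

## 4 Conclusions and Future Work

For modular theories of discrete variables, the problem of piecemeal induction has only two sources. Either one of the competing models lies in an exceptional set of measure zero, or the true theory has a number of parameters exponential in the size of the studies (for fixed $q$). Four questions remain.

First, when can the information be extracted from samples of realistic size? No polynomial bound holds in this generality. In section 2.1, let $g=1/2+\epsilon\prod_i(2x_i-1)$ and let the rates lie in $(1/4,3/4)$. Then $\epsilon$ changes the probabilities in a study of size $k$ by at most $|\epsilon|2^{k-m-1}$.

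Second, what are the exact bounds? There is a gap of one variable in the binary case, and I do not know how much of the dependence on $q$ in Theorem 1 is necessary.

Third, can $d$ be replaced by the largest number of parameters in a single mechanism? That would remove the remaining dependence on the number of variables.

Finally, does a similar theorem hold for continuous variables? The proof of Lemma 2 uses finite ranges in an essential way.

# Appendix

## 5 Analytic Maps

Write $[m]=\{1,\dots,m\}$, and write $\partial_h$ for the derivative with respect to the parameters in the direction $h$. A set is **conull** if its complement is null.

I use two standard facts. One is the constant rank theorem for analytic maps. The other is that a real analytic function on a connected open set either vanishes identically or has a null zero set [Mityagin, 2015].

For an analytic map $\mu$ on such a set, let $\operatorname{rk}\mu$ be the largest rank of its Jacobian. Call the points where this rank is attained **regular**. Applying the second fact to a minor shows that the regular points form an open conull set.

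**Lemma 1** *Let $\mu:\Theta\to\mathbb R^M$ and $\mu':\Theta'\to\mathbb R^M$ be analytic maps on connected open sets. There are null sets $N$ and $N'$ such that, whenever $\theta\notin N$, $\theta'\notin N'$ and $\mu(\theta)=\mu'(\theta')$:*

*(a) $\operatorname{rk}\mu=\operatorname{rk}\mu'$, and*

*(b) on some neighborhood $O$ of $\theta$, there is an analytic map $\phi:O\to\Theta'$ with $\phi(\theta)=\theta'$ and $\mu'\circ\phi=\mu$.*

**Proof:** By the constant rank theorem, the regular points of $\mu$ are covered by countably many open sets $O_i$ such that $M_i=\mu(O_i)$ is an embedded analytic submanifold of dimension $\operatorname{rk}\mu$, and $\mu:O_i\to M_i$ is a projection in suitable analytic coordinates. Choose $O'_j$ and $M'_j$ for $\mu'$ in the same way.

Let $E_{ij}$ consist of the points $y\in M_i\cap M'_j$ such that no neighborhood of $y$ in $M_i$ is contained in $M'_j$. Near such a point, $M'_j$ is the common zero set of finitely many analytic functions. At least one of them is not identically zero on a small connected neighborhood of $y$ in $M_i$. Hence $E_{ij}$ meets that neighborhood in a null subset of $M_i$. Countably many of these neighborhoods cover $E_{ij}$, so $E_{ij}$ is null in $M_i$. By Fubini's theorem, its preimage in $O_i$ is null.

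Let $N$ be the union of these preimages and the set of non-regular points. Define $N'$ symmetrically. Suppose $\theta\notin N$ and $\theta'\notin N'$ have the same image $y$, and choose $O_i\ni\theta$ and $O'_j\ni\theta'$. Each of $M_i$ and $M'_j$ contains a neighborhood of $y$ in the other, which proves (a). For (b), compose $\mu$ with a local analytic section of $\mu':O'_j\to M'_j$ that sends $y$ to $\theta'$. □

## 6 Modular Theories

### 6.1 Infinitesimal Changes

Let
$$\beta=\frac q{q-1},\qquad \kappa(r)=\lfloor\log_\beta(qr+1)\rfloor\quad(r\ge1).$$
When $q=2$, we have $\kappa(r)=\lfloor\log_2r\rfloor+1$. In general, $\ln\beta\ge1/q$. So for all $q\ge2$ and $d\ge1$,
$$\kappa(d)+1\le K_q(d)\qquad\text{and}\qquad\kappa(d+1)\le K_q(d).\tag{1}$$

**Lemma 2** *Let $T$ be a modular theory, let $A\subseteq V$, and let $a$ be a value of $X_A$. Let $J$ be a set of $r\ge1$ coordinates of $\theta$. For almost every $\theta$, the following holds for all directions $h$ supported on $J$. If*
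$$\partial_hP_\theta(x_S\mid a)=0\quad\text{for all } S\subseteq V\setminus A\text{ with }|S|\le\kappa(r)\text{ and all }x_S,$$
*then $\partial_hP_\theta(x_{V\setminus A}\mid a)=0$ for all $x_{V\setminus A}$.*

**Proof:** Number the variables outside $A$ as $1,\dots,\nu$, with parents before children, and write their values as $y=(y_1,\dots,y_\nu)$. Substituting $a$ into all the mechanisms gives
$$P_\theta(y,a)=\Lambda(y)\prod_{i=1}^{\nu}g_i(y_i\mid y_{<i};\theta_i).$$
Here $g_i$ is the mechanism of variable $i$. The factor $\Lambda>0$ is the product of the mechanisms of the variables in $A$, and depends only on their parameters.

For $j\in J$, let $s_j(y)$ be the partial derivative of $\log P_\theta(y,a)$ in coordinate $j$. It depends only on the parameters of the mechanism to which $j$ belongs. Let $L(\theta)$ be the span of the $s_j$ and the constant function $1$. If $h$ is supported on $J$, then
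$$\partial_hP_\theta(y\mid a)=u(y)\,P_\theta(y\mid a)\quad\text{for some }u\in L(\theta).\tag{2}$$

*Step 1: Patterns.* A **pattern** is a list $\sigma\in\prod_{i\le\nu}(\mathcal X_i\cup\{*\})$. Its support is $S=\{i:\sigma_i\ne*\}$. Given $\sigma$, $\theta$ and a function $u$, put $w_\nu=\Lambda u$. For $i=\nu,\dots,1$, define
$$\bar w_i(y_{<i})=\sum_b g_i(b\mid y_{<i};\theta_i)\,w_i(y_{<i},b),$$
$$w_{i-1}(y_{<i})=\begin{cases}\bar w_i(y_{<i})&\text{if }\sigma_i=*,\\ g_i(\sigma_i\mid y_{<i};\theta_i)\,w_i(y_{<i},\sigma_i)&\text{otherwise.}\end{cases}$$
Then $w_0$ is the number
$$w_0=\sum_{y:\ y_S=\sigma_S}u(y)P_\theta(y,a).\tag{3}$$
Say that $u$ **fits** $\sigma$ at $\theta$ if $w_0\ne0$ and $\bar w_i\equiv0$ for every $i\in S$.

Every nonzero $u$ fits some pattern. To find one, work down from $i=\nu$. If $\bar w_i\not\equiv0$, set $\sigma_i=*$. Otherwise, choose $\sigma_i$ so that $w_i(\cdot,\sigma_i)\not\equiv0$. In both cases $w_{i-1}\not\equiv0$.

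*Step 2: A dichotomy.* Let $Z_\sigma$ be the set of $\theta$ at which some $u\in L(\theta)$ fits $\sigma$. Express $u$ by its vector $c$ of coefficients with respect to $1$ and the $s_j$. The conditions for fitting take the form $E(\theta)c=0$ and $e(\theta)c\ne0$, where the matrix $E$ and the row $e$ are analytic in $\theta$. They have a solution exactly when appending $e(\theta)$ to $E(\theta)$ increases the rank. Both ranks are constant outside a null set. So $Z_\sigma$ is either null or conull.

I will show that if $Z_\sigma$ is conull, then $|S|\le\kappa(r)$. This proves the lemma. Indeed, exclude the finitely many sets $Z_\sigma$ that are null. At any remaining $\theta$, a nonzero $u$ in (2) fits a pattern with $|S|\le\kappa(r)$. By (3), $\partial_hP_\theta(X_S=\sigma_S\mid a)=w_0/P_\theta(a)\neq0$.

*Step 3: A grid of parameters.* Suppose $Z_\sigma$ is conull. Draw $q$ values $\theta_i^1,\dots,\theta_i^q$ for each $i\in S$, and one parameter value for every other variable of $V$. Make the draws independently, from distributions with densities. By Modularity, each $\rho\in[q]^S$ selects a point $\theta^\rho\in\Theta$. With probability one:

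1. Every $\theta^\rho$ belongs to $Z_\sigma$.
2. For each $i\in S$ and each $y_{<i}$, the $q$ vectors $g_i(\cdot\mid y_{<i};\theta_i^k)$, for $k\in[q]$, span $\mathbb R^{\mathcal X_i}$.

For the second assertion, Flexibility implies that the determinant of the first $|\mathcal X_i|$ vectors is not identically zero, and this determinant is analytic in the draws.

Fix such a grid. For each $\rho$, choose $u^\rho\in L(\theta^\rho)$ that fits $\sigma$ at $\theta^\rho$, and let $w_i^\rho$ be the associated functions. Each $s_j$ takes at most $q$ forms on the grid. Also, $\Lambda$ is the same at every grid point, because $S$ is disjoint from $A$. Therefore
$$\dim\operatorname{span}\{w_\nu^\rho:\rho\in[q]^S\}\le qr+1.\tag{4}$$

*Step 4: Each element of $S$ multiplies the dimension by at least $\beta$.* Let $\tau$ assign an index in $[q]$ to each element of $S$ greater than $i$. Let $W_i^\tau$ be the span of those $w_i^\rho$ for which $\rho$ extends $\tau$. I claim that
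$$\dim W_i^\tau\ge\beta^{|S\cap[i]|}.$$
For $i=0$, this holds because $w_0^\rho\ne0$. Assume it for $i-1$.

If $i\notin S$, the same linear map sends each $w_i^\rho$ to $w_{i-1}^\rho$. So $W_i^\tau$ maps onto $W_{i-1}^\tau$, and the claim follows.

If $i\in S$, write $W=W_i^\tau$ and $D=\beta^{|S\cap[i-1]|}$. For $k\in[q]$, let $U_k\subseteq W$ be the span of those $w_i^\rho$ for which $\rho$ extends $\tau$ and $\rho_i=k$. The space $U_k$ maps linearly onto $W_{i-1}^{\tau,k}$, so $\dim U_k\ge D$. By the definition of fitting, every $w\in U_k$ satisfies
$$\sum_bg_i(b\mid y_{<i};\theta_i^k)\,w(y_{<i},b)=0\quad\text{for all }y_{<i}.$$
Assertion 2 now gives $\bigcap_kU_k=\{0\}$. Hence $W$ embeds in $\bigoplus_kW/U_k$, and so
$$\dim W\le q(\dim W-D).$$
That is, $\dim W\ge\beta D$, which proves the claim.

Taking $i=\nu$ and using (4) gives $\beta^{|S|}\le qr+1$, as required. □

**Lemma 3** *Let $T$ be a modular theory.*

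*(a) If $1\le r\le\dim T$, there are at most $r$ studies, each of size at most $\kappa(r)$, whose distributions form a map of rank at least $r$ on $\Theta$.*

*(b) If $\dim T\le d$ and $A\subseteq V$, there is a family $\mathscr B$ of at most $d$ subsets of $V\setminus A$, each of size at most $\kappa(d)$, with the following property. For all $\theta$ in an open conull set and all directions $h$, if $\partial_hP_\theta(x_S\mid x_A)=0$ for all $S\in\mathscr B$ and all $x$, then $\partial_hP_\theta(x_{V\setminus A}\mid x_A)=0$ for all $x$.*

**Proof:** Let $C_A(\theta)$ list the probabilities $P_\theta(x_{V\setminus A}\mid x_A)$. It is a smooth function of $P_\theta$, so $\operatorname{rk}C_A\le\dim T$. Choose a point $\theta^*$ that is regular for $P$ and for every $C_A$, and at which Lemma 2 holds for all of the finitely many triples $(A,a,J)$.

(a) Let $J$ index $r$ independent columns of the Jacobian of $P$ at $\theta^*$. By Lemma 2 with $A=\emptyset$, the same columns are independent in the Jacobian of the list of all marginals of size at most $\kappa(r)$. Choose $r$ independent rows of that Jacobian, and take the studies to which they belong.

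(b) Let $J$ index a basis of the columns of the Jacobian of $P$ at $\theta^*$, so that $|J|\le d$. Any direction can be replaced by one supported on $J$ without changing the derivative of $P$. So by Lemma 2, the Jacobian at $\theta^*$ of the list of all $P_\theta(x_S\mid x_A)$ with $|S|\le\kappa(d)$ has the same kernel as the Jacobian of $C_A$. Choose $\operatorname{rk}C_A$ independent rows of it, and let $\mathscr B$ consist of the sets $S$ to which they belong.

These rows remain independent on an open conull set. On that set, their common kernel contains the kernel of the Jacobian of $C_A$ and has no larger dimension. The two kernels are therefore equal. □

### 6.2 From Infinitesimal to Global

**Theorem 1** *If $T$ and $T'$ are modular theories of the same variables and $\dim T=d$, then some collection of at most $n(d+1)$ studies of size at most $K_q(d)$ is generically sufficient for them.*

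**Proof:** There are two cases.

*Case 1: $\dim T'>d$.* Apply Lemma 3(a) to $T'$ with $r=d+1$. By (1), the resulting studies have size at most $K_q(d)$. Their distributions form a map of rank at least $d+1$ on $\Theta'$, and of rank at most $d$ on $\Theta$. By Lemma 1(a), outside null sets no model of $T$ agrees with a model of $T'$ on all these studies. So they are generically sufficient.

*Case 2: $\dim T'\le d$.* Number the variables so that parents precede children in $T$. For each $m\in[n]$, apply Lemma 3(b) to the *rival* $T'$ with $A=[m]$, obtaining a family $\mathscr B_m$. Let $\Theta'_0$ be the intersection of the $n$ open conull sets supplied by the lemma. Define
$$\mathscr U=\big\{\{m\}:m\in[n]\big\}\ \cup\ \big\{S\cup\{m\}:m\in[n],\ S\in\mathscr B_m\big\}.$$
This collection has at most $n(d+1)$ members. By (1), each has size at most $K_q(d)$.

Apply Lemma 1 to the maps that list the distributions of these studies, and add the complement of $\Theta'_0$ to $N'$. Suppose $\theta\notin N$ and $\theta'\notin N'$ agree on $\mathscr U$. Take $O$ and $\phi$ from Lemma 1(b). Shrink $O$ so that it is a product of open balls $O_v\subseteq\Theta_v$ and $\phi(O)\subseteq\Theta'_0$. For $\vartheta\in O$, put $Q_\vartheta=P'_{\phi(\vartheta)}$.

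I prove the following by induction on $m$:

> $(I_m)$ For all $\vartheta\in O$ and all $U\in\mathscr U$, the distributions $P_\vartheta$ and $Q_\vartheta$ agree on $[m]\cup U$.

The statement $(I_0)$ is the defining property of $\phi$. Assume $(I_{m-1})$.

Taking $U=\{m\}$ and $U=S\cup\{m\}$ shows that $P_\vartheta$ and $Q_\vartheta$ agree on $[m]$, and on $[m]\cup S$ for each $S\in\mathscr B_m$. Hence
$$Q_\vartheta(x_S\mid x_{[m]})=P_\vartheta(x_S\mid x_{[m]})\qquad(S\in\mathscr B_m,\ \vartheta\in O).\tag{5}$$
The conditional distribution $P_\vartheta(\cdot\mid x_{[m]})$ is the product of the mechanisms $f_v$ with $v>m$, so it does not depend on $\vartheta_m$. Thus the left side of (5) has derivative zero in every direction $e$ that moves only $\vartheta_m$.

Apply the property in Lemma 3(b) at the point $\phi(\vartheta)$, in the direction $h=D\phi(\vartheta)e$. It shows that the whole conditional distribution $Q_\vartheta(\cdot\mid x_{[m]})$ has derivative zero in the direction $e$. Since $O_m$ is connected, $Q_\vartheta(\cdot\mid x_{[m]})$ does not depend on $\vartheta_m$ either.

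Now take any $U\in\mathscr U$, let $B=U\setminus[m]$, and fix values $x_{<m}$ and $x_B$. For $b\in\mathcal X_m$, define
$$\delta_b=P_\vartheta(x_B\mid x_{<m},X_m=b)-Q_\vartheta(x_B\mid x_{<m},X_m=b).$$
The two distributions agree on $[m-1]\cup B$ by $(I_{m-1})$, and they agree on $[m]$. Therefore
$$0=P_\vartheta(x_B\mid x_{<m})-Q_\vartheta(x_B\mid x_{<m})=\sum_b f_m(b\mid x_{\mathrm{pa}(m)};\vartheta_m)\,\delta_b.$$
Hold the other parameters fixed and let $\vartheta_m$ range over $O_m$. The numbers $\delta_b$ stay constant. By Analyticity, the displayed linear relation extends to all of $\Theta_m$. By Flexibility, every $\delta_b$ is zero. Together with agreement on $[m]$, this gives agreement on $[m]\cup U$, and so proves $(I_m)$.

Finally, $(I_n)$ at $\vartheta=\theta$ says that $P_\theta=P'_{\theta'}$. □

### 6.3 Mechanisms and the Lower Bound

**Proof of Theorem 2:** The case $n=1$ is immediate, so let $n\ge2$. For each $v$ and $b\in\mathcal X_v$, delete the mechanism of $v$ and substitute $x_v=b$ into the others. This gives a modular theory of the remaining variables. Its distribution $P^{v,b}_\theta$ is the result of setting $X_v$ to $b$.

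Every mechanism is a conditional distribution of $P_\theta$. So $P_\theta^{v,b}$ is a smooth function of $P_\theta$, and the new theory has dimension at most $d$. Apply Theorem 1 to $T$ and $T'$, and to each of the finitely many pairs of manipulated theories. The exceptional sets pull back to null subsets of $\Theta$ and $\Theta'$.

Since $K_q$ is nondecreasing, outside these sets the assumed agreement gives $P_\theta=P'_{\theta'}$ and $P_\theta^{v,b}=(P')_{\theta'}^{v,b}$ for all $v$ and $b$. In either model, the mechanism of $v$ at $x$ equals
$$P(x)\big/P^{v,x_v}(x_{V\setminus\{v\}}).$$
So the mechanisms coincide. □

**Proof of Theorem 3:** Use the theory of section 2.1, with all $c_i$ and all $g(x)$ ranging freely over $(0,1)$. These parameters are smooth functions of the joint distribution. So $d=2^m+m$ and $\lfloor\log_2d\rfloor=m$.

Consider an experiment of size at most $m$. If $Y$ is omitted or manipulated, the outcome does not depend on $g$. Otherwise, some $X_i$ is neither measured nor manipulated, and averaging over it annihilates $\pi_c$. Hence all admissible models on a line $\{(c,g+\epsilon\pi_c):\epsilon\in\mathbb R\}$ agree on the experiment. Their joint distributions are distinct.

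By Fubini's theorem, any null set meets almost every such line in a set of length zero. So two admissible models on one line lie outside it. □

## 7 Response Theories

### 7.1 Tables as Polynomials

Introduce a block of variables $z_v=(z_{vb})_{b\in\mathcal X_v}$ for each $v$, and write $|z_v|=\sum_bz_{vb}$. Call a vector-valued polynomial **block-affine** if it is affine in each block separately. Its **order** at a point is the least total degree of a nonzero term in its Taylor expansion there. The zero polynomial has infinite order. When no point is named, the order is taken at $0$.

Represent an intervention $a$ by the point $z^a$, where $z^a_v=0$ if $a_v=*$, and $z^a_v$ is the unit vector $e_b$ if $a_v=b$. Each table $R$ has a unique block-affine interpolant $F$ with $F(z^a)=R(a)$. By inclusion and exclusion, two tables agree on all interventions that manipulate at most $j$ variables exactly when their interpolants have the same coefficients of degree at most $j$.

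The next lemma is the known rank concentration principle [Agrawal et al., 2013, Forbes et al., 2014, 2018]. I include a proof of the version needed here.

**Lemma 4** *Let $W$ be a space of block-affine polynomials, of dimension $r\ge1$. Every nonempty open set contains a point $t$ at which all nonzero members of $W$ have order at most $\lfloor\log_2r\rfloor$.*

**Proof:** Let $i=\lfloor\log_2r\rfloor$. Consider the linear map that sends $G\in W$ to its Taylor coefficients of degree at most $i$ at $t$. Its matrix has entries polynomial in $t$.

If the lemma fails, all its $r\times r$ minors vanish on an open set, and hence identically. The matrix then has a nonzero kernel vector over the field of rational functions of $t$. Clearing denominators gives a family $G_t\in W$, polynomial in $t$ and not identically zero, such that
$$G_t(z)=\sum_{|\alpha|>i}c_\alpha(t)(z-t)^\alpha.$$
All the exponent vectors have entries $0$ or $1$. Let $\alpha$ be the lexicographically least one with $c_\alpha\not\equiv0$, and choose $t$ with $c_\alpha(t)\ne0$.

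For each exponent vector $\gamma\le\alpha$ (coordinatewise), the derivative $\partial_t^\gamma G_t$ belongs to $W$. Its terms have exponents $\alpha'-\gamma'$, where $\alpha'$ is lexicographically at least $\alpha$ and $\gamma'\le\gamma$. So its lexicographically least term is $\pm c_\alpha(t)(z-t)^{\alpha-\gamma}$. These least terms are distinct, and hence the derivatives are linearly independent. Thus $r\ge2^{|\alpha|}\ge2^{i+1}>r$, a contradiction. □

### 7.2 Proof of Theorem 4

Let $F_\omega$ interpolate $R_\omega$. By Background Causes, the interpolant of $R_{\omega,t}$ is
$$H_{\omega,t}(z)=F_\omega(z\circ t),\qquad\text{where}\quad(z\circ t)_v=z_v+(1-|z_v|)\,t_v.$$
Write $\theta=(\omega,t)$. Let $\mathcal T(\theta)$ be the linear space of all derivatives $\partial_hH_\theta$. Let $\mu_i(\theta)$ list the coefficients of $H_\theta$ of degree at most $i$. Use primes for the second theory, whose dimension is $d'$.

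*Step 1: The spaces $\mathcal T(\theta)$.* Define the operators $D_{vb}=(1-|z_v|)\,\partial/\partial z_{vb}$, which preserve block-affineness. The derivative of $(z\circ t)_v$ with respect to $z_{vb}$ is $e_b-t_v$. Its derivative with respect to $t_v$, in the direction $e_b-t_v$, is $(1-|z_v|)(e_b-t_v)$. By the chain rule,
$$D_{vb}H_\theta\in\mathcal T(\theta).\tag{6}$$
Next, $1-|(z\circ t)_v|=(1-|z_v|)(1-|t_v|)$, and so
$$\frac{\partial H_{\omega,t}}{\partial t_{vb}}(z)=\frac{(D_{vb}F_\omega)(z\circ t)}{1-|t_v|}.$$
Consequently,
$$\mathcal T(\omega,t)=\{G(z\circ t):G\in W_\omega\},\tag{7}$$
where $W_\omega$ is spanned by the polynomials $\partial F_\omega/\partial\omega_i$ and $D_{vb}F_\omega$. The space $W_\omega$ does not depend on $t$.

The map $z\mapsto z\circ t$ is affine and sends $0$ to $t$. It is invertible, because its determinant is $\prod_v(1-|t_v|)$. So the order of $G(z\circ t)$ at $0$ equals the order of $G$ at $t$. All of this holds for both theories.

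*Step 2: Ranks.* Let $1\le r\le d'$. By (7), there is an $\omega'$ with $\dim W'_{\omega'}=d'$. Apply Lemma 4 to an $r$-dimensional subspace of $W'_{\omega'}$ and the open set of admissible rates. At the resulting point, truncation to degree $\lfloor\log_2r\rfloor$ is injective on an $r$-dimensional subspace of $\mathcal T'$. Therefore
$$\operatorname{rk}\mu'_{\lfloor\log_2r\rfloor}\ge r.\tag{8}$$

Put $j=\lfloor\log_2d\rfloor+1$. The hypothesis of the theorem is that $\mu_j(\theta)=\mu'_j(\theta')$.

If $d'>d$, then (8) with $r=d+1$ gives $\operatorname{rk}\mu'_j>d\ge\operatorname{rk}\mu_j$. By Lemma 1(a), the hypothesis never holds outside null sets, and we are done.

So assume $d'\le d$. Then (8) with $r=d'$ gives $\operatorname{rk}\mu'_{j-1}=d'$. Let $\Theta'_0$ be the open conull set of regular points of $\mu'_{j-1}$. Since $\mathcal T'$ always has dimension at most $d'$, it follows that
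$$\text{for }\theta'\in\Theta'_0,\text{ every nonzero member of }\mathcal T'(\theta')\text{ has order at most }j-1.\tag{9}$$

*Step 3: One further derivative.* Apply Lemma 1 to $\mu_j$ and $\mu'_j$, and add the complement of $\Theta'_0$ to $N'$. Suppose $\theta\notin N$ and $\theta'\notin N'$ satisfy the hypothesis. Take $O$ and $\phi$ from Lemma 1(b), shrinking $O$ so that $\phi(O)\subseteq\Theta'_0$. For $\vartheta\in O$, the polynomial
$$E_\vartheta=H_\vartheta-H'_{\phi(\vartheta)}$$
has order at least $j+1$.

Suppose some $E_\vartheta$ is nonzero. Let $s\ge j+1$ be the least order that occurs on $O$, and fix a point $\vartheta$ where it occurs. Choose a variable $z_{vb}$ that appears in a term of degree $s$ of $E_\vartheta$. Then $D_{vb}E_\vartheta$ has order exactly $s-1$.

By (6), there is a direction $h$ with $\partial_hH_\vartheta=D_{vb}H_\vartheta$. All coefficients of $E$ of degree less than $s$ vanish throughout $O$, so $\partial_hE_\vartheta$ has order at least $s$. Thus
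$$D_{vb}E_\vartheta-\partial_hE_\vartheta=\partial_h\big(H'_{\phi(\vartheta)}\big)-D_{vb}H'_{\phi(\vartheta)}$$
has order exactly $s-1\ge j$. But the right side belongs to $\mathcal T'(\phi(\vartheta))$, by the chain rule and (6). This contradicts (9).

Hence $E_\theta=0$, and the two tables agree on every intervention. □

To see that the bound cannot be lowered by two, take $\ell=1$ and add Background Causes to the theory of Theorem 3. For fixed $t$, this replaces $c_i$ by $t_{i1}+(1-|t_i|)c_i$ and replaces $g$ by $t_{Y1}+(1-|t_Y|)g$. These are invertible affine changes within the same family of models, and the table lists the new values of $c$ and $g$. So the dimension is still $2^m+m$, and the argument for Theorem 3 applies at almost every fixed $t$.
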